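# Hoeffding's Inequality for Stochastic Approximation and Reinforcement Learning with Markovian Noise: A Cycle Criterion and Its Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which contractive stochastic approximation algorithms with finite-state Markovian noise and a harmonic learning rate satisfy Hoeffding's inequality. For every instance, we find up to constant factors how much worse than sub-Gaussian the best maximal concentration bound is. For linear algorithms, the answer is the growth of a switched ODE with one mode for each cycle of the chain. The tail exponent therefore depends on which transitions are possible, and not on their probabilities. We then prove that it is undecidable whether Hoeffding's inequality holds. For off-policy temporal difference learning, a maximum cycle mean settles the tabular case, whereas the case with aggregated states is undecidable. For on-policy learning, the inequality holds for all features exactly when the sampling scheme conserves flow.

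## 1. Introduction

Many learning algorithms solve a fixed point equation from a stream of samples $\{Y_t\}$ by stochastic approximation (Robbins and Monro, 1951; Benveniste et al., 1990):

$$w_{t+1}=w_t+\alpha_t\big(H(w_t,Y_{t+1})-w_t\big),\qquad w_t\in\mathbb R^d. \tag{SA}$$

In reinforcement learning (RL), $Q$-learning and temporal difference learning (TD) have this form, with $\{Y_t\}$ a Markov chain. The simplest case of (SA) is the sample mean. Qian et al. (2026) point out that one of the basic facts about sample means, the inequality of Hoeffding (1963), lacks a satisfactory counterpart for (SA). With $w_*$ the limit of the iterates, it would read

$$\Pr(\|w_t-w_*\|\ge\varepsilon)\le K\exp(-t\varepsilon^2/K)\qquad\text{for all }t\ge1,\ \varepsilon>0. \tag{H}$$

Under (H), the squared error at confidence $1-\delta$ is linear in $\ln(1/\delta)$. The known general bounds (Table 1) either tune the learning rate to $\delta$ or contain a higher power of $\ln(1/\delta)$, computed from the largest expansion that one update can cause. Chen et al. (2025) give an example in which a higher power is needed. These results do not say whether a given algorithm satisfies (H), or what its true power is.

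| | $H$ | Markovian | Rate $\tilde O(1/t)$ | $\alpha_t$ free of $\delta$ | Lower bound on the power |
|---|---|---|---|---|---|
| Lee and Orabona (2026) | Linear TD | ✓ | ✓ | | |
| Chandak (2026) | General | | ✓ | | |
| Chen et al. (2025) | General | | ✓ | ✓ | worst case |
| Qian et al. (2026) | General | ✓ | | ✓ | |
| Agrawal et al. (2026) | General | ✓ | ✓ | ✓ | worst case |
| Theorem 1 | General | ✓ | ✓ | ✓ | every instance |

*Table 1: Concentration bounds that hold simultaneously for all $t$. Section 4 discusses them.*

**Contributions.**

1. We give matching upper and lower maximal bounds for every instance (Theorem 1).
2. For affine $H$, we express these bounds through the cycles of the chain. This yields the exact power of $\ln(1/\delta)$ and a geometric criterion for (H) (Theorem 2).
3. We prove that (H) is undecidable. For piecewise linear $H$, the power cannot even be approximated (Theorem 4).

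Section 3 locates several TD algorithms on either side of these boundaries.

**Technical Innovation.** At confidence $1-\delta$, the first $\ln(1/\delta)$ samples are effectively chosen by an adversary who must respect the transition graph. Such an adversary can only mix cycles, so the mean ODE is replaced by a switched ODE. We need the iterates and the switched ODE to agree up to a constant factor over an infinite horizon. Gronwall's inequality loses a power of $t$ here, which would change the answer. We avoid this loss through a regularity property of the growth of switched linear systems (Lemma 11). The resulting equivalence covers marginally stable systems, and those can simulate probabilistic automata.

**Notations.** We write $\ell=\ln(1/\delta)$ and take $\delta\in(0,1/e]$. The letter $K$ is a positive constant that may change between occurrences. It may depend on the instance, but never on time, $\delta$, or the sample path. The same holds for the constants in $O(\cdot)$ and in $a\asymp b$, which means $a/K\le b\le Ka$.

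## 2. Main Results

**Assumption 2.1.** $\{Y_t\}$ is an irreducible Markov chain on a finite set $\mathcal Y$, with transition matrix $P$, stationary distribution $d_{\mathcal Y}$, and fixed initial state $Y_0$.

**Assumption 2.2.** The map $h(w)=\sum_y d_{\mathcal Y}(y)H(w,y)$ is a $\kappa$-contraction in some norm $\|\cdot\|$, with $\kappa<1$. Its fixed point is $w_*$.

**Assumption 2.3.** Each $H(\cdot,y)$ is $L_h$-Lipschitz.

**Assumption LR.** $\alpha_t=C_\alpha/(t+n_0)$, where $C_\alpha>\frac1{2(1-\kappa)}$ and $n_0>C_\alpha(L_h+1)$.

These assumptions stand throughout. The condition on $n_0$ makes each update invertible and gives $\alpha_t<1$. Put $G(w,y)=H(w,y)-w$ and $g(w)=h(w)-w$.

**Remark (Linear Stochastic Approximation).** Assumption 2.2 is used only through the drift inequality (5) below. If $g(w)=Aw+b$ with $x^\top Ax\le-\mu_0\|x\|_2^2$ and $\mu_0>0$, that inequality holds in the Euclidean norm. All results then apply with $\mu_0$ in place of $1-\kappa$.

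The initial point ranges over a fixed compact set $\mathcal W_0$, which may be a singleton. We say that (H) holds if one constant works for all $w_0\in\mathcal W_0$. A path of the chain is *admissible* if it has positive probability. Define

$$W(t)=\max\{\|w_t-w_*\|:\ w_0\in\mathcal W_0,\ (Y_0,\dots,Y_t)\text{ admissible}\}.$$

Given a constant $K_0$, let $Q(\delta)$ be the smallest $q\ge0$ such that, for every $w_0\in\mathcal W_0$,

$$\Pr\Big(\forall t\ge1:\ \|w_t-w_*\|^2\le\frac{q+K_0\ln\ln(t+3)}{t}\Big)\ge1-\delta .$$

Thus $Q$ describes the best maximal bound at the rate of the law of the iterated logarithm.

**Theorem 1 (Optimal Concentration).** For every sufficiently large $K_0$,

$$\ell+Q(\delta)\asymp\ell+\max_{t\le\ell}\,tW(t)^2 .$$

Moreover, the following are equivalent: (a) inequality (H) holds; (b) $Q(\delta)=O(\ell)$; (c) $\sup_tW(t)<\infty$.

Section 5.1 proves this theorem, and we fix such a $K_0$ from now on. Many analyses start from a deterministic bound on the iterates. Theorem 1 shows that (H) cannot hold without one. It also shows that Markovian noise never gives a larger order of $\ell+Q$ than i.i.d. draws from $d_{\mathcal Y}$, under which every path is admissible.

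To evaluate $W$, call $c=(y_1,\dots,y_n)$ a *cycle* if its entries are distinct and $P(y_i,y_{i+1})>0$ for all $i$, where $y_{n+1}=y_1$. Let

$$h_c(w)=\frac1n\sum_{i=1}^nH(w,y_i),\qquad g_c(w)=h_c(w)-w.$$

Consider

$$\dot w(T)=\sum_c u_c(T)\,g_c(w(T)), \tag{Cycle ODE}$$

where $u(T)$ is an arbitrary measurable choice of probability weights on the cycles. Let $R(T)=1+\sup\|w(T)\|$, the supremum being over all $u$ and all $\|w(0)\|\le1$. For affine $H$, the limit $\Lambda=\lim_{T\to\infty}T^{-1}\ln R(T)\ge0$ exists (Section 5.3).

**Theorem 2 (Cycle Criterion).** Let each $H(\cdot,y)$ be affine, and let $\mathcal W_0$ have nonempty interior. Then

$$\ell+Q(\delta)\asymp\ell\,R(C_\alpha\ln\ell)^2=\ell^{\,1+2C_\alpha\Lambda+o(1)} .$$

Inequality (H) holds if and only if some compact convex set with nonempty interior is forward invariant under $\dot w=g_c(w)$ for every cycle $c$.

Section 5.3 proves this theorem. The function $R$ involves only $H$ and the transition graph. For a fixed learning rate satisfying Assumption LR, the transition probabilities and the mixing time affect only the constants.

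**An example.** Take $\mathcal Y=\{1,2\}$ with $P(1,2)=1$ and $P(2,1)=P(2,2)=\frac12$. Let $H(w,1)=2w+1$ and $H(w,2)=-w-\frac12$, so that $h=0$. The two cycle fields are $-2w-\frac12$ and $-\frac w2+\frac14$. Both preserve $[-1,1]$, so (H) holds. The bound of Agrawal et al. (2026) has the power $1+2C_\alpha$ here. That power is correct for i.i.d. draws from $d_{\mathcal Y}$, which add the cycle field $w+1$.

For nonlinear $H$, cycles still give an upper bound.

**Proposition 3.** Suppose that every $h_c$ is $\kappa_{\rm cyc}$-Lipschitz in a common norm. If $\kappa_{\rm cyc}<1$, then (H) holds. If $\kappa_{\rm cyc}>1$, then $Q(\delta)=O(\ell^{1+2C_\alpha(\kappa_{\rm cyc}-1)})$.

Section 5.2 proves this proposition. One would like a finite test that is both necessary and sufficient for (H). No such test exists.

**Theorem 4 (Undecidability).** Consider instances with rational data, i.i.d. noise, $\kappa=\frac12$, and $C_\alpha=2$.

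1. For linear $H$, with $\mathcal W_0$ the unit ball, no algorithm distinguishes the instances satisfying (H) from those with $\Lambda>0$.
2. Fix any integer $J\ge2$. For piecewise linear $H$ and a single initial point, no algorithm distinguishes the instances satisfying (H) from those with $Q(\delta)/\ell^J\to\infty$.

Section 5.4 proves this theorem.

**Limitations.** The lower bounds use the finiteness of $\mathcal Y$. We treat only harmonic learning rates and do not track how the constants depend on the instance. For nonlinear $H$, Theorem 1 is exact, but the cycle condition of Proposition 3 is only sufficient.

## 3. Reinforcement Learning Applications

In this section $\mathcal W_0$ has nonempty interior. Consider a finite Markov decision process with state space $\mathcal S$, rewards $r$, and discount factor $\gamma<1$. A behavior policy $\mu$ induces an irreducible chain and covers a target policy $\pi$. Write $\rho(s,a)=\pi(a|s)/\mu(a|s)$. With features $\phi:\mathcal S\to\mathbb R^d$, off-policy TD is

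$$w_{t+1}=w_t+\alpha_t\Big[\rho(S_t,A_t)\big(r(S_t,A_t)+\gamma\phi(S_{t+1})^\top w_t\big)-\phi(S_t)^\top w_t\Big]\phi(S_t). \tag{TD}$$

This is (SA) with $Y_{t+1}=(S_t,A_t,S_{t+1})$.

**Tabular off-policy TD.** With one coordinate per state, (TD) is the algorithm studied by Qian et al. (2026). They verify Assumption 2.2 with $\kappa=1-(1-\gamma)\min_sd_\mu(s)$, where $d_\mu$ is the stationary state distribution.

A *state cycle* is a closed trajectory $s_1,a_1,\dots,s_n,a_n,s_1$ through distinct states that is possible under $\mu$. For a state cycle $c$, let $|c|$ be its length and $\rho_c$ the geometric mean of its importance ratios. Put $\rho_*=\max_c\rho_c$ and $n_*=\min_c|c|$. A maximizing cycle can be found in polynomial time (Karp, 1978).

**Theorem 5.** For tabular (TD), the following hold.

1. If $\gamma\rho_*<1$, then (H) holds.
2. If $\gamma\rho_*=1$ and the rewards are positive, then $Q(\delta)\asymp\ell\ln^2\ell$ for small $\delta$.
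3. If $\gamma\rho_*>1$, then $Q(\delta)=\ell^{1+2C_\alpha\Lambda+o(1)}$, where
$$0<\max_c\frac{\gamma\rho_c-1}{|c|}\le\Lambda\le\frac{\gamma\rho_*-1}{n_*}.$$

*Proof.* Every state has an action with $\rho\ge1$, so $\rho_*\ge1$. Let $m(s)\ge1$ be the largest product of the numbers $\rho(s_i,a_i)/\rho_*$ along a possibly empty trajectory from $s$. It is finite because deleting a state cycle cannot decrease the product. Every possible transition satisfies $\rho(s,a)m(s')\le\rho_*m(s)$. Hence $b_t=\max_s|w_t(s)|/m(s)$ obeys

$$b_{t+1}\le\max\{b_t,\ (1-\alpha_t+\alpha_t\gamma\rho_*)b_t+K\alpha_t\}.$$

So $W$ is bounded in case 1 and is $O(\ln t)$ in case 2. Theorem 1 gives the upper bounds in these cases.

On the states of a state cycle $c$ with $\rho_c>0$, the corresponding ODE is

$$\dot w_i=(\rho_ir_i+\gamma\rho_iw_{i+1}-w_i)/|c|.$$

Its matrix has the eigenvalue $(\gamma\rho_c-1)/|c|$, with a positive left eigenvector $q$. This gives the lower bound on $\Lambda$ in case 3. In case 2, $q^\top w$ grows linearly along a maximizing cycle. Thus $R(T)\ge T/K$, and Theorem 2 applies.

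For the upper bound in case 3, put $x(s)=w(s)/m(s)$. A cycle of $\{Y_t\}$ traces a closed walk $s_1,\dots,s_n$ that visits each state at most $n/n_*$ times. Along its ODE,

$$x^\top\dot x\le K\|x\|_2+\frac1n\sum_i\big(\gamma\rho_*|x(s_i)x(s_{i+1})|-x(s_i)^2\big)\le K\|x\|_2+\frac{\gamma\rho_*-1}{n_*}\|x\|_2^2 .$$

The last bound also holds for mixtures of cycles. ∎

The bounds on $\Lambda$ coincide when a shortest cycle attains $\rho_*$. In the one-state example of Qian et al. (2026), $\gamma\rho_*=1.8$, so the exact power is $1+1.6C_\alpha$.

**Off-policy TD with aggregated states.** Once several states may share a coordinate, Theorem 5 has no effective analogue.

**Theorem 6.** It is undecidable whether (TD) satisfies (H). This remains true when $\gamma=\frac12$, every feature vector is zero or a standard basis vector, there are two actions, and the actions do not affect the transitions.

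Section 5.4 proves this theorem.

**On-policy TD and sampling schemes.** A *sampling scheme* is a chain satisfying Assumption 2.1 in which each $y$ emits a transition $(s_y,r_y,s'_y)$. We require $s_y$ and $s'_y$ to have the same law under $d_{\mathcal Y}$. Linear TD uses

$$G(w,y)=\big(r_y+\gamma\phi(s_y')^\top w-\phi(s_y)^\top w\big)\phi(s_y).$$

We consider features with $\sum_yd_{\mathcal Y}(y)\phi(s_y)\phi(s_y)^\top\succ0$. The mean matrix is then negative definite by the Cauchy–Schwarz inequality, so the remark in Section 2 applies.

The scheme *conserves flow* if, on every cycle, each state occurs as often among the $s_y$ as among the $s_y'$.

**Theorem 7.** Linear TD satisfies (H) for all features, rewards, and $\gamma<1$ if and only if the scheme conserves flow. If it does not, some scalar feature and some $\gamma$ give $\Lambda>0$.

*Proof.* Suppose that on a cycle $c$, the count of a state $s^\circ$ among the $s'_y$ minus its count among the $s_y$ is $j\ne0$. For $\phi=1+\eta\mathbf 1_{\{s^\circ\}}$,

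$$\sum_{y\in c}\phi(s_y)\big(\phi(s'_y)-\phi(s_y)\big)=\eta j+O(\eta^2).$$

This is positive for small $\eta$ with the sign of $j$. For $\gamma$ close to one, $g_c$ then has positive slope, so $\Lambda>0$.

Now let the scheme conserve flow, and use Euclidean distances. Let $\mathcal E$ be the finite family of subspaces spanned by feature vectors, including $\{0\}$. Let $\sigma$ be the smallest nonzero distance from a feature vector to a member of $\mathcal E$. Choose $0=\vartheta_0<\dots<\vartheta_d$ recursively so that

$$(1-\gamma)\sigma\sqrt{\vartheta_{k+1}-\vartheta_k}\ \ge\ \beta_k:=\max_y|r_y|+2\max_s\|\phi(s)\|_2\sqrt{\vartheta_k}.$$

Define the convex function

$$\Psi(w)=\max_{E\in\mathcal E}\big(\operatorname{dist}(w,E)^2+\vartheta_{\dim E}\big)\ge\|w\|_2^2 .$$

Let $E$ attain the maximum, let $k=\dim E$, and write $w=v+x$ with $v\in E$ and $x\perp E$. Comparison with $\{0\}$ gives $\|v\|_2^2\le\vartheta_k$.

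Put $a_y=\phi(s_y)^\top x$ and $a'_y=\phi(s'_y)^\top x$. If $\phi(s_y)\in E$, then $a_y=0$. Otherwise, comparison with $E+\operatorname{span}\phi(s_y)$ gives $|a_y|\ge\sigma\sqrt{\vartheta_{k+1}-\vartheta_k}$.

Flow conservation gives $\sum_{y\in c}(a'_y)^2=\sum_{y\in c}a_y^2$, and hence $\sum_{y\in c}a_ya_y'\le\sum_{y\in c}a_y^2$. Along $\dot w=g_c(w)$ we therefore have

$$\frac12\frac{d}{dT}\operatorname{dist}(w,E)^2=x^\top g_c(w)\le\frac1{|c|}\sum_{y\in c}|a_y|\big(\beta_k-(1-\gamma)|a_y|\big)\le0 .$$

This holds for every maximizing $E$, so $\Psi$ has nonpositive right derivative along the ODE. The set $\{\Psi\le\vartheta_d+1\}$ is thus invariant. It is compact and convex and contains the unit ball, so Theorem 2 gives (H). ∎

A single trajectory conserves flow, and so do several interleaved actors. Independent sampling does not, unless $s_y'=s_y$ for all $y$. Uniform replay with replacement already fails with a buffer of two transitions: on the trajectory $1,2,1,2,\dots$, the transition $1\to2$ can be drawn every time. Making the data more nearly independent can therefore destroy (H).

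## 4. Related Works

**High Probability Concentration Bounds.** Chen et al. (2025) prove maximal sub-Weibull bounds for martingale noise. They obtain their lower bound by forcing a bad path in a particular example, and the lower bound in Theorem 1 uses the same idea. Qian et al. (2026) allow Markovian noise under a log-damped learning rate. Our blocks of diminishing ODE length are their skeleton, applied to arbitrary paths.

The closest result is Theorem 2.1 of Agrawal et al. (2026). For finite-state noise and a harmonic learning rate, it gives the power $1+2C_\alpha\max(D,0)$, where $D$ is a norm bound on the expansion of one update. This is sharp over the class of instances with a given $D$. Theorem 2 gives the power for each affine instance, and the example in Section 2 separates the two. Their work also covers other learning rates and unbounded additive noise, which we do not.

Pham et al. (2025), Chandak (2026), and Lee and Orabona (2026) obtain light tails from learning rates that depend on $\delta$. Lemma 9 is a statement of that type. Its tools are established ones: the Moreau envelope (Chen et al., 2024) and the Poisson equation (Benveniste et al., 1990). They are also combined by Liu et al. (2026) and Agrawal et al. (2026).

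**Switched Systems and Undecidability.** The description of path averages by cycles is classical (Ziemian, 1995), as is the study of Lyapunov exponents of inclusions (Barabanov, 1988). Varney and Morris (2022) study the regularity of the growth of matrix products, the subject of Lemma 11. Blondel and Tsitsiklis (2000) prove that boundedness of matrix products is undecidable, and the matrix $F_0$ in Section 5.4 is their device. We carry their reduction over to continuous time, to tail bounds, and to TD.

**Bounded Iterates.** Yu (2012) uses products of importance ratios along cycles to show that off-policy eligibility traces can be unbounded. Schapire and Warmuth (1996) analyze TD on arbitrary sequences. The sufficiency part of Theorem 7 is a relative of the perceptron cycling theorem (Block and Levin, 1970) and of Meshulam's (1996) theorem on affine projections. Its invariant set is in the spirit of Dupuis and Ishii (1991).

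## 5. Proofs of the Main Results

Write $e_t=w_t-w_*$, and let $\mathcal F_t$ be the natural filtration. Appendix A proves Lemmas 8–11.

### 5.1 Early and Late Iterates (Proof of Theorem 1)

**Lemma 8.** There are constants $a,b>0$, $c_0\in(0,1]$, and $t_*$, and an adapted process $X_t\ge0$, such that the following holds for $t\ge t_*$. We have $a\alpha_t\le1$ and $1+X_t\asymp1+t\|e_t\|^2$. For every $\mathcal F_t$-measurable $\theta>0$, on the event $\{\theta(1+\alpha_tX_t)\le c_0\}$,

$$\mathbb E[e^{\theta X_{t+1}}\mid\mathcal F_t]\le\exp\big(\theta(1-a\alpha_t)X_t+\theta b\alpha_t\big). \tag{1}$$

**Lemma 9.** There are constants $K_1,K_2$ such that, for $n=\lceil K_1\ell\rceil$, with probability at least $1-\delta$,

$$t\|e_t\|^2\le K_2\big(n\|e_n\|^2+\ell+\ln\ln(t+3)\big)\qquad\text{for all }t\ge n.$$

Let $\Omega(x)=x+\max_{t\le x}tW(t)^2$. Every path satisfies $1+\|e_{t+1}\|\le(1+K\alpha_t)(1+\|e_t\|)$. Hence $1+W(t)\le K(1+W(s))$ for $s\le t\le2s+1$, which gives

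$$\Omega(2x)\le K\Omega(x)\qquad(x\ge1). \tag{2}$$

*Upper bound.* Take $K_0\ge K_2$. Use $W$ up to time $n$ and Lemma 9 afterwards. This gives $Q(\delta)\le K\Omega(n)\le K\Omega(\ell)$, by (2).

*Lower bound.* Let $p\in(0,1/e]$ be a lower bound on the positive entries of $P$, and put $x=\ell/(2\ln(1/p))$. An admissible path of length $t\le x$ has probability at least $p^t>\delta$. It must therefore satisfy the bound defining $Q$, so $\Omega(x)\le Q(\delta)+K\ell$. If $x\ge1$, then (2) gives $\Omega(\ell)\le K\Omega(x)$. If $x<1$, then $\ell$ is bounded and $\Omega(\ell)\le K\ell$.

*Equivalences.* The two bounds show that (b) and (c) are equivalent.

Assume (a). When $W(t)>0$, taking $\varepsilon=W(t)$ gives $p^t\le K\exp(-tW(t)^2/K)$. This implies (c).

Assume (c). Then $\alpha_tX_t$ is bounded, so (1) holds with a small constant $\theta$. By Jensen's inequality, $l_t=\ln\mathbb Ee^{\theta X_t}$ satisfies $l_{t+1}\le(1-a\alpha_t)l_t+\theta b\alpha_t$. Thus $l_t\le\max(l_{t_*},\theta b/a)$, and Markov's inequality gives (H) for $t\ge t_*$. Enlarging $K$ covers the earlier times. ∎

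### 5.2 Skeleton Iterates along Cycles (Proof of Proposition 3)

Let $\mathcal C$ be the convex hull of the uniform distributions on cycles.

**Lemma 10.** The empirical distribution of any $n$ consecutive states of an admissible path is within $K/n$ of $\mathcal C$. Conversely, for every $\nu\in\mathcal C$, any admissible path can be continued by $n$ states whose empirical distribution is within $K/n$ of $\nu$.

Take the anchors $t_m=m^2$. Block $m\ge1$ consists of the updates with $t_m\le t<t_{m+1}$. Set

$$\bar\alpha_m=\sum_{t=t_m}^{t_{m+1}-1}\alpha_t\asymp\frac1m,\qquad T_m=\sum_{t<t_m}\alpha_t=2C_\alpha\ln m+O(1).$$

If $\nu\in\mathcal C$ is within $K/m$ of the empirical distribution of block $m$, then for every value of $w_{t_m}$,

$$w_{t_{m+1}}=w_{t_m}+\bar\alpha_m\sum_y\nu(y)G(w_{t_m},y)+O(m^{-2})(1+\|w_{t_m}\|). \tag{3}$$

Indeed, relative to $1+\|w_{t_m}\|$, there are three errors:

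- freezing the iterate within the block costs $O(\bar\alpha_m^2)$, by Gronwall's inequality;
- replacing each $\alpha_t$ by its block average costs $O(m^{-3})$ per step;
- passing from the empirical distribution to $\nu$ costs $O(\bar\alpha_m/m)$.

For Proposition 3, note that $\sum_y\nu(y)H(\cdot,y)$ is a convex combination of the maps $h_c$. Once $\bar\alpha_m\le1$, (3) gives, in the common norm,

$$\|w_{t_{m+1}}\|\le\big(1+(\kappa_{\rm cyc}-1)\bar\alpha_m+Km^{-2}\big)\|w_{t_m}\|+K\bar\alpha_m .$$

This sequence is bounded if $\kappa_{\rm cyc}<1$ and is $O(e^{(\kappa_{\rm cyc}-1)T_m})$ if $\kappa_{\rm cyc}>1$. Within a block, $1+\|w_t\|$ grows by at most a constant factor. Theorem 1 now gives both claims. ∎

### 5.3 The Switched System (Proof of Theorem 2)

In the coordinates $z=(w,1)$, each $G(\cdot,y)$ is a matrix $\hat A(y)$ whose last row is zero. Let $\mathcal A=\{\sum_y\nu(y)\hat A(y):\nu\in\mathcal C\}$. Let $\mathcal U_T$ be the set of time-$T$ transition matrices of $\dot z=A(\cdot)z$, for measurable $A(\cdot)$ with values in $\mathcal A$. Using Euclidean norms, put $N(T)=\sup_{U\in\mathcal U_T}\|U\|$.

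For any compact $\mathcal B\subset\mathbb R^d$ with nonempty interior, $U\mapsto\max_{w\in\mathcal B}\|U(w,1)\|$ is a norm on matrices. Consequently $R\asymp N$. For the same reason, $1+W(t)$ is comparable to the largest norm of a product of the first $t$ update matrices along an admissible path.

The function $N$ is submultiplicative, so the limit $\Lambda$ exists. Transition matrices of bounded duration are bounded and have bounded inverses. Hence $N(T+j)\asymp N(T)$ for bounded $j$.

**Lemma 11.** For every $\lambda<\Lambda$ there is $K$ such that $N(T)\le Ke^{-\lambda j}N(T+j)$ for all $T,j\ge0$.

**Lemma 12.** $1+W(t)\asymp N(C_\alpha\ln t)$ for $t\ge1$.

*Proof.* Let $B_k$ be the product of the update matrices in block $k$. Every $U_k\in\mathcal U_{\bar\alpha_k}$ equals $I+\bar\alpha_kA+O(k^{-2})$, where $A\in\mathcal A$ is the time average of its generator. By (3) and Lemma 10, every admissible sequence of blocks can be matched with a sequence $(U_k)$ such that $\|B_k-U_k\|\le Kk^{-2}$. Conversely, every sequence $(U_k)$ can be matched in this way with admissible blocks.

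Fix $m_0$, and put $\tau_m=T_m-T_{m_0}$ and $\Gamma_m=B_{m-1}\cdots B_{m_0}$. We claim that if $m_0$ is large, all matched sequences satisfy

$$\|\Gamma_m-U_{m-1}\cdots U_{m_0}\|\le\tfrac12N(\tau_m)\qquad(m\ge m_0). \tag{4}$$

This is trivial for $m=m_0$. If it holds for all $k<m$, then $\|\Gamma_k\|\le2N(\tau_k)$ for those $k$. The difference in (4) telescopes as

$$\sum_{k=m_0}^{m-1}U_{m-1}\cdots U_{k+1}(B_k-U_k)\Gamma_k .$$

Let $\eta=1/(8C_\alpha)$. Lemma 11 and the definition of $\Lambda$ give

$$N(\tau_m-\tau_{k+1})\le Ke^{-(\Lambda-\eta)\tau_{k+1}}N(\tau_m),\qquad N(\tau_k)\le Ke^{(\Lambda+\eta)\tau_{k+1}} .$$

Since $e^{2\eta\tau_{k+1}}\le Kk^{1/2}$, the sum has norm at most $KN(\tau_m)\sum_{k\ge m_0}k^{-3/2}$. Here $K$ does not depend on $m_0$, so a large $m_0$ proves (4).

Matching in both directions shows that the largest value of $\|\Gamma_m\|$ lies between $\frac12N(\tau_m)$ and $\frac32N(\tau_m)$. The product of the first $m_0^2$ updates is bounded and has a bounded inverse, and so does the product over an incomplete block. Finally, $\tau_m=C_\alpha\ln t+O(1)$ for $t$ in block $m$. ∎

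Theorem 1 and Lemma 12 give

$$\ell+Q(\delta)\asymp\max_{1\le t\le\ell}tN(C_\alpha\ln t)^2\asymp\ell N(C_\alpha\ln\ell)^2,$$

where the last step uses Lemma 11 with $\lambda=-1/(2C_\alpha)$. They also show that (H) holds exactly when $N$ is bounded.

If $N$ is bounded, take the closed convex hull of all points reachable from the unit ball under (Cycle ODE). It is compact, and it is invariant because the flows are affine.

Conversely, let $\mathcal B$ be a set as in the theorem. On bounded intervals, every solution of (Cycle ODE) is a limit of solutions that use one cycle at a time. So $\mathcal B$ is invariant under (Cycle ODE), and the norm equivalence above shows that $N$ is bounded. ∎

### 5.4 Undecidability (Proofs of Theorems 4 and 6)

We use the undecidability of the emptiness problem for probabilistic automata (Paz, 1971; Blondel and Canterini, 2003). Its input consists of rational column-stochastic $n\times n$ matrices $F_1,\dots,F_k$, a rational probability vector $p$, a vector $f\in\{0,1\}^n$, and a rational $\beta\in(0,1)$. The input is *positive* if some finite product $F$ of the $F_i$ satisfies $f^\top Fp>\beta$, and *negative* otherwise. No algorithm decides which case holds.

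Put $F_0=pf^\top/\beta$. On pairs $(x,x')\in\mathbb R^{2n}$, define

$$D_i=\begin{pmatrix}-I&0\\F_i&0\end{pmatrix}\quad(0\le i\le k),\qquad D_{k+1}=\begin{pmatrix}0&I\\0&-I\end{pmatrix}.$$

These matrices are Metzler, meaning that their off-diagonal entries are nonnegative.

**Lemma 13.** For a negative input, some norm is nonincreasing under every flow $e^{TD_i}$. For a positive input, some product of these flows has spectral radius greater than one.

*Proof.* Let the input be negative. For each product $F$ of the stochastic matrices, $F_0FF_0=(f^\top Fp/\beta)F_0$, with a coefficient in $[0,1]$. All products of $F_0,\dots,F_k$ therefore have $\ell_1$ operator norm at most $1/\beta$.

Let $|x|$ be the supremum of $\|F'x\|_1$ over all such products $F'$, including the identity. This is a norm, and $|F_ix|\le|x|$. For $i\le k$,

$$e^{TD_i}(x,x')=\big(e^{-T}x,\ x'+(1-e^{-T})F_ix\big).$$

Hence $|x|+|x'|$ does not increase. The same holds for $D_{k+1}$.

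Let the input be positive, with witness $F$. Then $F_0Fp=(f^\top Fp/\beta)p$. As $T\to\infty$, the matrix $e^{TD_{k+1}}e^{TD_i}$ tends to the map $(x,x')\mapsto(F_ix+x',0)$. Compose these matrices in the order of the factors of $F_0F$. The limit has the eigenvector $(p,0)$, with eigenvalue greater than one. Since the spectral radius is continuous, a finite $T$ suffices. ∎

*Proof of Theorem 4, part 1.* Use the modes $G(w,i)=D_iw$ for $0\le i\le k+1$, and a reset mode $G(w,\mathrm{reset})=-w$. Compute a rational Lipschitz bound $L_h\ge1$ for $H$ in the $\ell_1$ norm. Draw the modes independently, giving the reset probability $1-1/(2L_h)$ and sharing the rest equally. Since $H(\cdot,\mathrm{reset})=0$, the map $h$ is a $\frac12$-contraction. Take $C_\alpha=2$ and an integer $n_0>2(L_h+1)$.

Each mode is a cycle, and every cycle field is a mixture of modes. For a negative input, the unit ball of the norm in Lemma 13 is invariant, so (H) holds by Theorem 2. For a positive input, repeating the product in Lemma 13 gives $\Lambda>0$. ∎

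*Proof of Theorem 4, part 2.* Let $w=(x,x',\zeta)\in\mathbb R^{2n+1}$ and $w_0=(p,0,0)$. Keep the reset and the modes $D_1,\dots,D_{k+1}$, the latter leaving $\zeta$ unchanged. Replace $D_0$ by the trigger mode

$$G(w,\mathrm{trigger})=\big(0,\ 0,\ J\zeta+\max\{0,(f-\beta\mathbf 1)^\top x\}\big).$$

Choose the probabilities and the learning rate as before. Then $w_*=0$. Since $\alpha_t<1$, both $x$ and $x'$ stay in the convex cone generated by the vectors $Fp$, and their total mass is at most one.

For a negative input, the maximum in the trigger is always zero. Thus $\zeta$ stays zero, $W$ is bounded, and (H) holds.

For a positive input, long runs of the appropriate modes bring $x$ arbitrarily close to a witness $Fp$, because $\sum_t\alpha_t=\infty$. One trigger step then makes $\zeta$ positive. Repeating the trigger gives $W(t)\ge t^{2J}/K$ for large $t$. By Theorem 1, $Q(\delta)\ge\ell^{1+4J}/K$ for small $\delta$. ∎

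*Proof of Theorem 6.* Let the rewards be zero. The target policy always takes the first action, and the behavior policy takes it with probability $\frac16$. Thus $\gamma\rho\in\{0,3\}$.

The state graph has a hub with feature zero. From the hub, the chain enters one of $k+2$ deterministic loops, chosen uniformly, and each loop returns to the hub. The loops are concatenations of two kinds of segments. The table lists their features and the sums of their matrices $\phi(s)(\gamma\rho\,\phi(s')-\phi(s))^\top$.

| Features along the segment | Sum of matrices |
|---|---|
| $\mathbf e_i,\ 0$ | $-\mathbf e_i\mathbf e_i^\top$ |
| $\mathbf e_i,\ \mathbf e_j,\ 0$ | $\gamma\rho\,\mathbf e_i\mathbf e_j^\top-\mathbf e_i\mathbf e_i^\top-\mathbf e_j\mathbf e_j^\top$ |

When the first action is always taken, the segments supply $\pm\mathbf e_i\mathbf e_i^\top$. They also supply $3\mathbf e_i\mathbf e_j^\top$ up to an integer diagonal matrix. Choose a positive integer $q$ such that all entries of the matrices $qD_l$ are multiples of three. We can then build loop $l$ so that its sum is $qD_l$. Adding segments that cancel ensures that every $\mathbf e_i$ occurs.

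The ratio $\rho$ has mean one and is independent of the states. The mean matrix is therefore that of on-policy TD, and its symmetric part is at most $-\frac12\mathbb E[\phi\phi^\top]\prec0$. So a learning rate satisfying our assumptions can be computed.

A positive multiple of each $D_l$ is a cycle field. For a positive input, Lemma 13 gives $\Lambda>0$, and (H) fails.

For any choice of actions, the sum over loop $l$ is Metzler and is entrywise at most $qD_l$. Every cycle consists of whole loops. Its matrix is thus Metzler and entrywise at most a nonnegative combination of the $D_l$. By the comparison principle for Metzler systems, the transition matrices of (Cycle ODE) are nonnegative and dominated by those generated by these combinations. For a negative input, the latter are bounded by Lemma 13. Hence $R$ is bounded and (H) holds. ∎

## 6. Conclusion

With finite-state noise and a harmonic learning rate, Hoeffding's inequality holds for a contractive algorithm exactly when its iterates are uniformly bounded over admissible paths. For linear algorithms, the cycles of the chain determine the best maximal bound. The criterion is explicit for tabular off-policy TD and for on-policy sampling schemes, but it is undecidable in general. Whether it is decidable for on-policy linear TD with given features and i.i.d. samples, where every mode has rank one, is left open.

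## Appendix A. Proofs in Section 5

### A.1 Proof of Lemma 8

Choose $\kappa'<1-\kappa$ with $2\kappa'C_\alpha>1$. The Moreau envelope construction (Chen et al., 2024; see also Lemmas 1 and 2 of Liu et al., 2026) provides a norm $\|\cdot\|_M$ such that $M=\frac12\|\cdot\|_M^2$ has a Lipschitz gradient and

$$\langle\nabla M(x),g(w_*+x)\rangle\le-2\kappa'M(x)\qquad\text{for all }x. \tag{5}$$

Let $\hat v(w,\cdot)=(I-P+\mathbf 1d_{\mathcal Y}^\top)^{-1}(G(w,\cdot)-g(w))$ and $v=P\hat v$. Both are Lipschitz in $w$, and $G-g=\hat v-v$. Define

$$x_t=e_t+\alpha_tv(w_t,Y_t),\qquad\xi_{t+1}=\hat v(w_t,Y_{t+1})-v(w_t,Y_t),\qquad X_t=M(x_t)/\alpha_t .$$

We have $\|x_t-e_t\|\le K\alpha_t(1+\|e_t\|)$. For large $t$, this gives $1+\|x_t\|\asymp1+\|e_t\|$ and $1+X_t\asymp1+t\|e_t\|^2$.

The sequence $\xi_{t+1}$ is a martingale difference with $\|\xi_{t+1}\|\le K(1+\|x_t\|)$. Lipschitz continuity and $|\alpha_{t+1}-\alpha_t|\le\alpha_t^2/C_\alpha$ give

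$$x_{t+1}=x_t+\alpha_tg(w_*+x_t)+\alpha_t\xi_{t+1}+O(\alpha_t^2)(1+\|x_t\|).$$

By smoothness and (5),

$$M(x_{t+1})\le(1-2\kappa'\alpha_t)M(x_t)+\alpha_t\langle\nabla M(x_t),\xi_{t+1}\rangle+K\alpha_t^2(1+M(x_t)).$$

Multiply by $1/\alpha_{t+1}=(1+\alpha_t/C_\alpha)/\alpha_t$, and put $a=(2\kappa'-1/C_\alpha)/4$. For large $t$ and a constant $b$,

$$X_{t+1}\le(1-2a\alpha_t)X_t+b\alpha_t+\Delta_{t+1},$$

where $\Delta_{t+1}$ is a martingale difference with $\Delta_{t+1}^2\le K\alpha_tX_t(1+\alpha_tX_t)$. Hoeffding's lemma gives

$$\mathbb E[e^{\theta\Delta_{t+1}}\mid\mathcal F_t]\le\exp\big(K\theta^2\alpha_tX_t(1+\alpha_tX_t)\big).$$

Inequality (1) follows with $c_0=\min(1,a/K)$. ∎

### A.2 Proof of Lemma 9

Let $\lambda_t=\ell+K_3+\ln\ln(t+3)$, with $K_3\ge0$ chosen below. Given $K_3$, take $K_1\ge1$ so large that $n\ge t_*$ and $\alpha_t\lambda_t\le c_0/4$ for all $t\ge n$. For $t\ge n$, define

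$$q_t=2X_n+4\lambda_t/c_0,\qquad\theta_t=2\lambda_t/q_t .$$

Both sequences are $\mathcal F_n$-measurable and nondecreasing, and $\theta_t(1+\alpha_tq_t)\le c_0$.

Let $\tau$ be the first $t\ge n$ with $X_t>q_t$. Put $Z_t=\exp(\theta_t(X_t-q_t))$ for $t<\tau$, and $Z_t=1$ for $t\ge\tau$. On $\{t<\tau\}$, monotonicity gives

$$Z_{t+1}\le\exp(\theta_t(X_{t+1}-q_t)),$$

whether or not $\tau=t+1$.

On the same event, (1) applies with $\theta=\theta_t\le1$. Its right side is at most $e^{\theta_tX_t}$ if $X_t\ge b/a$, and at most $e^{\theta_tX_t}+K\alpha_t$ otherwise. Therefore

$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t+K\alpha_te^{-2\lambda_t},$$

with $K$ independent of $K_1$ and $K_3$. Also $Z_n\le e^{-\lambda_n}$, because $X_n\le q_n/2$. Summing gives

$$\Pr(\tau<\infty)\le\delta e^{-K_3}+K\delta^2e^{-2K_3}\sum_{t\ge0}\frac{\alpha_t}{\ln^2(t+3)} .$$

The series converges, so the right side is at most $\delta$ for large $K_3$. On $\{\tau=\infty\}$, the inequality $X_t\le q_t$ and Lemma 8 give the claim. ∎

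### A.3 Proof of Lemma 10

Whenever a walk repeats a state, it contains a cycle whose deletion leaves a walk. Repeated deletion decomposes the $n$ states into cycles and at most $|\mathcal Y|$ leftover states. This proves the first claim.

For the second, let $\nu$ give weight $u_c$ to the uniform distribution on $c$. Visit the cycles in turn, and traverse $c$ exactly $\lfloor u_cn/|c|\rfloor$ times. By irreducibility, each connecting path needs at most $|\mathcal Y|$ steps. The total length is $n+O(1)$, so trimming or extending the walk by $O(1)$ steps finishes the construction. ∎

### A.4 Proof of Lemma 11

Define

$$\chi(z)=\limsup_{T\to\infty}\frac1T\ln\sup_{U\in\mathcal U_T}\|Uz\|,\qquad E=\{z:\chi(z)<\Lambda\}.$$

The set $E$ is a subspace. It is invariant under all transition matrices, and hence under $\mathcal A$. Taking a basis of $E$ gives some $\lambda'<\Lambda$ with $\|U|_E\|\le Ke^{\lambda'T}$ for all $U\in\mathcal U_T$. In particular, $E$ is a proper subspace. It suffices to treat $\lambda\in(\lambda',\Lambda)$.

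Let $\Pi$ be the orthogonal projection onto $E^\perp$, so that $\Pi U=\Pi U\Pi$. Variation of constants for the component in $E$ shows that every solution satisfies

$$\|z(T)\|\le\|\Pi z(T)\|+Ke^{\lambda'T}\|z(0)\|+K\int_0^Te^{\lambda'(T-s)}\|\Pi z(s)\|\,ds. \tag{6}$$

For each unit vector $z\in E^\perp$, there are $T>0$ and $U\in\mathcal U_T$ with $\|\Pi Uz\|>e^{\lambda T}$. Otherwise, (6) would give $\chi(z)\le\lambda$. By compactness, finitely many pairs $(T,U)$ serve all such unit vectors.

Concatenate these pieces, cutting the last one short. For every $z$ and $j\ge0$, this produces $U\in\mathcal U_j$ with $\|\Pi Uz\|\ge e^{\lambda j}\|\Pi z\|/K$. Thus $N'(T)=\sup_{U\in\mathcal U_T}\|\Pi U\|$ satisfies

$$N'(s)\le Ke^{-\lambda(T-s)}N'(T)\qquad(0\le s\le T).$$

Insert this into (6), and use $N'(0)=1$ and $\lambda'<\lambda$. The result is $N(T)\le KN'(T)$. Since $N'\le N$, the inequality for $N'$ transfers to $N$. ∎
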